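# Dropping Categorical Terms Can Reverse the Gradient of Particle Smoothing Variational Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Moretti et al. (2019) introduced Particle Smoothing Variational Objectives (SVO). They argued for a gradient estimator that omits Categorical terms, because in filtering Sequential Monte Carlo (SMC) with $K$ particles its signal-to-noise ratio (SNR) can grow like $\sqrt K$. We show that this guarantee cannot be extended to SVO. For a fixed sequence length $T$ and under moment conditions, the mean of the estimator is within $\mathcal O(1/K)$ of the log-likelihood gradient, uniformly in the number $M$ of subparticles. This rate is sharp. For fixed $M$, nondegenerate parameters of the backward proposal then have SNR $\mathcal O(1/\sqrt K)$.

For the forward proposal, the remaining signal can point the wrong way. We construct a two-dimensional linear Gaussian system with an exact backward proposal and one trainable parameter. For all $K,M,T\ge2$ and every parameter value, the mean update is a negative multiple of the true gradient. From any non-optimal start, stochastic gradient ascent with small Robbins–Monro steps drives the objective to its infimum with high probability. The best parameter has variational gap $\mathcal O(T/K)$, while the gap in the limit of training is at least $cT-\log K$ for a constant $c>0$.

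## 1 Introduction

Variational objectives built from SMC contain discrete sampling steps, and the score terms of these steps are usually left out of the gradient (Maddison et al. 2017; Le et al. 2018; Naesseth et al. 2018). Moretti et al. (2019) gave a reason to welcome the resulting bias. In the Importance Weighted Auto Encoder (IWAE; Burda et al. 2016), the SNR of the inference network decays as samples are added (Rainforth et al. 2018). Proposition 1 of Moretti et al. states that in filtering SMC the biased estimator instead has an SNR of order $\sqrt K$, under conditions on the moments and the resampling bias.

Their own objective, SVO, adds a backward pass with further discrete steps, and the proposition does not cover it. We determine how far the case for the biased estimator extends. There are three contributions:

- **Direction of the Update.** Under moment conditions, we compute the conditional mean derivative of the SVO likelihood estimate in any parameter that enters only the forward proposal. It is a positive multiple of the derivative of a Kullback–Leibler (KL) error of the backward selections. Following it increases that error.

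- **SNR Limits.** Under the same conditions and for fixed $T$, the biased SVO gradient estimates the log-likelihood gradient with bias and variance $\mathcal O(1/K)$. This benefits the model, since the filtering estimator is in general inconsistent. It also removes the signal behind the $\sqrt K$ rate for proposals.

- **Gradient Reversal.** Our main result is a linear Gaussian example in which the estimator trains the forward proposal to *minimize* SVO, for all $K,M,T\ge2$. A bounded gap needs $\mathcal O(T)$ particles at the best parameter and exponentially many in the limit of training. The biased filtering gradient points the right way in this example, so the failure is caused by the backward pass.

## 2 Preliminaries

**State Space Models.** Fix observations $x_{1:T}$ from a model with initial density $f_1$, transition $f$ and emission $g$. All densities, including proposals, are positive. Write $Z=p(x_{1:T})$, and let $p_t$ be the density of $z_t$ given $x_{1:t-1}$. The posterior is the product of the backward kernels
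$$\pi_t(z\mid z')\propto p_t(z)\,g(x_t\mid z)\,f(z'\mid z).$$
At $t=T$ the last factor and the conditioning on $z'$ are absent.

**Filtering SMC.** The forward pass runs $K$ particles $z_t^j$ with multinomial resampling at every step. The weight $w_t^j$ is $fg$ divided by the forward proposal density, and $\bar w_t^j$ is its normalized version. The pass yields
$$\hat p_1=f_1,\qquad \hat p_t(z)=\sum_{j=1}^K\bar w_{t-1}^j\,f(z\mid z_{t-1}^j).$$
We denote its randomness by $\mathcal F$.

**Backward Simulation with Subparticles.** Given $\mathcal F$, SVO draws $K$ independent trajectories. For $t=T,\dots,1$, each trajectory draws $M$ subparticles $\tilde z_t^m$ from a backward proposal $q_t(\cdot\mid\tilde z_{t+1})$. Put
$$v_t^m=\frac{\pi_t(\tilde z_t^m\mid\tilde z_{t+1})}{q_t(\tilde z_t^m\mid\tilde z_{t+1})},\quad r_t^m=\frac{\hat p_t(\tilde z_t^m)}{p_t(\tilde z_t^m)},\quad \omega_t^m=\frac{v_t^mr_t^m}{\sum_nv_t^nr_t^n},\quad \nu_t^m=\frac{v_t^m}{\sum_nv_t^n}.$$
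The $\omega_t^m$ are the normalized subweights of Moretti et al.; the intractable factors cancel in them. The $\nu_t^m$ are the subweights that an exact filter would give. The algorithm samples $b_t\sim\text{Categorical}(\omega_t)$ and sets $\tilde z_t=\tilde z_t^{b_t}$.

Write $\langle a\rangle=M^{-1}\sum_ma^m$ and $\omega[a]=\sum_m\omega^ma^m$. The weight of a trajectory is
$$\frac{p(\tilde z_{1:T},x_{1:T})}{\prod_tM\omega_t^{b_t}q_t(\tilde z_t\mid\tilde z_{t+1})}=ZU,\qquad U=\prod_{t=1}^T\frac{v_t^{b_t}}{M\omega_t^{b_t}}=\prod_{t=1}^T\frac{\langle v_tr_t\rangle}{r_t^{b_t}}.\tag{1}$$
With $U_k$ the value for trajectory $k$,
$$\hat Z_{SVO}=\frac ZK\sum_{k=1}^KU_k,\qquad\mathcal L_{SVO}=\mathbb E\log\hat Z_{SVO}.$$
The *gap* is $\log Z-\mathcal L_{SVO}$.

**The Biased Gradient Estimator.** All continuous draws are reparameterized. For one scalar parameter, let $\nabla$ be the ordinary derivative. Let $\partial$ be the derivative with the noise, the forward ancestors and the backward indices held fixed. We study
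$$\Delta=\partial\log\hat Z_{SVO},\qquad \mathrm{SNR}=|\mathbb E\Delta|/\sqrt{\operatorname{Var}\Delta}.$$
Moretti et al. write out their estimators only for filtering. Our $\Delta$ is the first estimator of their Appendix A, applied to SVO. A *proposal parameter* does not enter the model. A *forward parameter* enters only the forward proposal.

**Regularity.** Draw a path $\zeta$ from the forward proposal without resampling, and an independent path $\tilde\zeta$ from the backward proposal. Along these paths evaluate $w_t$, $v_t$ and, for $t\ge2$,
$$F_t=f(\tilde\zeta_t\mid\zeta_{t-1})/p_t(\tilde\zeta_t).$$
The system is *regular* if each of these variables $X$ satisfies two conditions:

1. It is continuously differentiable in the parameter.
2. The supremum of $X+1/X+|\partial\log X|$ over a neighborhood of the current parameter value has a finite moment of order $n_T$.

Here $n_T$ is a finite number, depending only on $T$, that is fixed by the proofs.

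For example, suppose that $f_1$, $f$ and both proposals are Gaussian with one common fixed covariance, and that $g$ is Gaussian with fixed covariance. If all mean functions are bounded with bounded continuous derivatives, the variables above grow at most exponentially in the norm of the noise, so the system is regular.

## 3 Direction of the Biased Gradient

**Overview.** A forward parameter enters Eq. (1) only through the selection probabilities in the denominator. For such a parameter,
$$\Delta=-\sum_{k=1}^K\frac{U_k}{\sum_lU_l}\;\partial\log\prod_t\omega_t^{k,b_t^k}.\tag{2}$$
The update lowers the probability of the selections that earned high weight. The benefit of making those selections more often lies entirely in the omitted Categorical terms.

**Selection Error.** Let $P$ be the following law for a backward pass. At each step, one uniformly placed subparticle is drawn from $\pi_t$ and selected, and the others are drawn from $q_t$. This is the extended target in the unbiasedness proof of Moretti et al. Define
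$$\mathcal D=\sum_{t=1}^T\mathbb E_P\big[\mathrm{KL}(\nu_t\,\|\,\omega_t)\,\big|\,\mathcal F\big].$$
This error is nonnegative, and it vanishes for an exact filter.

**Theorem 1.** *In a regular system, for all $K,M$ and every parameter,*
$$B:=\mathbb E[\partial U\mid\mathcal F]=\sum_{t=1}^T\mathbb E_P\big[(\omega_t-\nu_t)[\partial\log(v_tr_t)]\,\big|\,\mathcal F\big].\tag{3}$$
*For a forward parameter, $B=\partial\mathcal D$, and hence $\mathbb E[\partial\hat Z_{SVO}\mid\mathcal F]=Z\,\partial\mathcal D$.*

*Proof.* Weighting the sampler by $U$ turns its law into $P$. Under $P$ the index $b_t$ follows $\nu_t$, so the denominator in Eq. (1) contributes a cross-entropy. Appendix B gives the details. ∎

## 4 SNR of the Biased Gradient in SVO

Eq. (3) vanishes when $\omega_t=\nu_t$. The subweights approach this ideal as $K$ grows, so no bias of order one survives.

**Theorem 2.** *Fix $T$ and a regular system. The constants in (a) and (b) do not depend on $K$ or $M$.*

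*(a) For every parameter, $\mathbb E\Delta=\nabla\log Z+\mathcal O(1/K)$ and $\operatorname{Var}\Delta=\mathcal O(1/K)$.*

*(b) For a forward parameter, $\mathbb E\Delta=\mathbb E[\partial\mathcal D]+\mathcal O(K^{-1}M^{-1/2}+K^{-3/2})$.*

*(c) Consider a proposal parameter for which some $\partial v_t$ is not almost surely zero. For each fixed $M$, $\mathrm{SNR}=\mathcal O(1/\sqrt K)$ as $K\to\infty$.*

*Proof.* See Appendix B. ∎

Part (c) is the IWAE degradation that the biased estimator was meant to avoid. Corollary 2 below shows that the bias rate in (a) cannot be improved by adding subparticles.

## 5 Gradient Reversal in a Linear Gaussian System

**The System.** Let $z_t=(u_t,y_t)\in\mathbb R^2$ and $u_0=0$. For a fixed $\rho\in(0,1)$, take
$$u_t\sim\mathcal N(0,2),\qquad y_t\sim\mathcal N(\rho u_{t-1},1-\rho^2),\qquad x_t\sim\mathcal N(u_t,2),$$
with independent noises. The backward proposal is the exact Gaussian kernel, $q_t=\pi_t$. The forward proposal is
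$$u_t\sim\mathcal N(x_t/2,1),\qquad y_t=\rho u_{t-1}+\sqrt{1-\rho^2}\,(\mu+\epsilon_t),\qquad\epsilon_t\sim\mathcal N(0,1).$$
Only $\mu$ is trained. It is an offset in a proposal transition that is not shared with the model. At $\mu=0$ the proposal equals $p(z_t\mid z_{t-1},x_{1:T})$.

The forward weights are $\bar w_t^j\propto e^{-\mu\epsilon_t^j}$. We measure their degeneracy by
$$\kappa(\mu)=\mathbb E\sum_j(\bar w_t^j)^2.$$
This function is even, with $\kappa(0)=1/K$ and $\kappa(\mu)\to1$ as $|\mu|\to\infty$. Appendix C shows that $\mu\kappa'(\mu)>0$ for $\mu\ne0$. Put $\alpha=\rho^2(1-1/M)$.

**Theorem 3.** *There is an absolute constant $\rho_0>0$ such that the following holds for $0<\rho\le\rho_0$, all $K,M,T\ge2$, all observations and all $\mu\in\mathbb R$.*

*(a) There is a number $N=N(\mu)\in(1,K]$, equal to $K$ when $T=2$, such that*
$$\nabla\mathcal L_{SVO}=-(1+\mathcal O(\rho))\,\frac{\alpha(T-1)}{2}\,\frac1N\,\kappa'(\mu),$$
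$$\mathbb E\Delta=+(1+\mathcal O(\rho))\,\frac{\alpha(T-1)}2\Big(1-\frac1N\Big)\kappa'(\mu).$$
*The constants in $\mathcal O(\rho)$ are absolute, and both factors $1+\mathcal O(\rho)$ lie in $[1/2,3/2]$. In particular,*
$$\boxed{\;\mathbb E\Delta=-(1+\mathcal O(\rho))\,(N-1)\,\nabla\mathcal L_{SVO}\;}$$

*(b) The gap satisfies*
$$\tfrac15\,\alpha(T-1)\kappa(\mu)-\log K\;\le\;\log Z-\mathcal L_{SVO}\;\le\;2\alpha(T-1)\kappa(\mu).$$

*Proof.* We outline the argument here; Appendix C proves it in full. Increasing $|\mu|$ moves weight from lighter particles to heavier ones. We split this motion into transfers between pairs of particles. Each transfer lowers the objective and makes a positive contribution to the mean biased derivative. Both signs follow from one curvature estimate whose relative error is uniform in $K$, $M$ and $T$. ∎

The number $N$ is an effective count of backward trajectories. At $T=2$ and small $\rho$, the mean update is about $K-1$ times as large as the true gradient, with the opposite sign.

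**Training.** The objective is even in $\mu$. By Theorem 3 it is maximal at zero and strictly decreasing in $|\mu|$. Consider the iteration $\mu_{n+1}=\mu_n+\tau_n\Delta_n$, with a fresh run of SVO at each step. The steps $\tau_n>0$ are deterministic, with $\sum\tau_n=\infty$ and $\sum\tau_n^2<\infty$.

**Corollary 1.** *In the setting of Theorem 3, let $\mu_0\ne0$. For an absolute constant $C$, with probability at least $1-C\mu_0^{-2}T^2(\log K)\sum_n\tau_n^2$,*
$$|\mu_n|\to\infty\qquad\text{and}\qquad\mathcal L_{SVO}(\mu_n)\to\inf_\mu\mathcal L_{SVO}(\mu).$$
*The limiting gap is then at least $\rho^2(T-1)/10-\log K$. The gap at $\mu=0$ is at most $2\rho^2(T-1)/K$.*

**Corollary 2.** *Take $T=2$, a fixed $\mu\neq0$ and a sufficiently small fixed $\rho$. The system is regular, and*
$$\liminf_{K\to\infty}\ \inf_{M\ge2}\ K\,|\mathbb E\Delta-\nabla\log Z|>0.$$

*Proofs.* See Appendix D. ∎

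**Comparison with Filtering.** The filtering estimate in this system is
$$\hat Z_{SMC}=Z\prod_{t=1}^T\frac1K\sum_je^{-\mu\epsilon_t^j-\mu^2/2}.$$
It does not depend on the ancestors, so dropping their Categorical terms causes no bias. Gaussian integration by parts gives $\mathbb E\,\partial\log\hat Z_{SMC}=-T\mu\kappa(\mu)$, which always points toward the optimum.

## 6 Related Work

Rainforth et al. (2018) established the SNR decay for IWAE, which is SVO with $M=1$. Their analysis and that of Daudel and Roueff (2024) show that the weak IWAE signal asymptotically points toward a smaller weight variance. Theorem 3 shows that with two or more subparticles even the direction can be lost.

The closest result on omitted terms is Proposition 4.1 of Corenflos et al. (2021). It shows that the biased filtering gradient for model parameters converges to a sum of filtering expectations, which in general differs from the log-likelihood gradient. Theorem 2(a) shows that the backward pass of SVO removes this inconsistency. Zenn and Bamler (2023) show that resampling gradients vanish in differentiable SMC samplers when the effective sample size is maximal. Ścibior and Wood (2021) and Cumlin and Chatterjee (2026) change how the filter is differentiated. Lawson et al. (2022) and Brady et al. (2026) construct other smoothing objectives. We know of no earlier analysis of the bias, SNR or direction of the SVO gradient.

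Several ingredients are borrowed. Eq. (2) is the negative of a wake update (Bornschein and Bengio 2015). This relation between the wake update and the score term of IWAE is known, and can be read off from Finke and Thiéry (2019). Eq. (7) below is a discrete analogue of the doubly reparameterized identity of Tucker et al. (2019). Pairwise transfers are the standard tool of Schur convexity (Marshall et al. 2011). Lemma 1 adapts standard particle estimates (Del Moral 2004) to our moment assumption.

## 7 Conclusion

In regular systems of fixed length, dropping Categorical terms from SVO gives a consistent gradient for the model. The $\sqrt K$ SNR for proposals does not carry over, and no general guarantee of ascent is possible at any $K,M\ge2$. In our example, negating the update for the forward parameter restores the correct direction. We have not proved this remedy for general models, and our results do not cover the unbiased or Concrete estimators.

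# Supplementary Material

We use the Marcinkiewicz–Zygmund inequality in the following form. If the $X_j$ are conditionally independent and centered given some σ-field, $a$ is a fixed vector with Euclidean norm $|a|$, and $p\ge2$, then
$$\Big\|\sum_ja_jX_j\Big\|_p\le C_p\,|a|\max_j\|X_j\|_p.\tag{MZ}$$

## Appendix A. Moment Estimates

In Appendices A and B, the orders of the moments used depend only on $T$. We write as though all moments were finite, and take $n_T$ to be the highest order needed.

**Three Laws.** Let $\mathcal B$ consist of the noise and indices of one backward trajectory. Let $Q$ be the actual law of $(\mathcal F,\mathcal B)$. Let $P_0$ be the law obtained by making the backward indices uniform and independent of everything else. Then
$$\frac{dQ}{dP_0}=\prod_tM\omega_t^{b_t},\qquad\frac{dP}{dP_0}=\prod_tv_t^{b_t},\qquad\frac{dP}{dQ}=U.$$
All three laws give $\mathcal F$ the same distribution, so $\mathbb E[U\mid\mathcal F]=1$. Under $P_0$ and $P$, $\mathcal B$ is independent of $\mathcal F$.

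Condition on the backward steps $t+1,\dots,T$. Under $P_0$, the $v_t^m$ are i.i.d. with mean one at every parameter value, so $\partial v_t^m$ has mean zero. Under $P$, the noise of step $t$ has density $\langle v_t\rangle$ relative to $P_0$, and given this noise $b_t\sim\nu_t$.

**Settling.** Work under $P_0$, with expectation $\mathbb E_0$. Say that $X$ *settles at* a $\mathcal B$-measurable variable $X^\circ$ if, for every $p$ and uniformly in $M$,
$$\|X^\circ\|_p=\mathcal O(1),\quad\|X-X^\circ\|_p=\mathcal O(K^{-1/2}),\quad\|\mathbb E_0[X\mid\mathcal B]-X^\circ\|_p=\mathcal O(K^{-1}).$$
Sums and averages over subparticles preserve this property. So do products, by Hölder's inequality and
$$XY-X^\circ Y^\circ=X^\circ(Y-Y^\circ)+Y^\circ(X-X^\circ)+(X-X^\circ)(Y-Y^\circ).$$
Reciprocals preserve it when $1/X$ and $1/X^\circ$ have bounded moments, since
$$\frac1X-\frac1{X^\circ}=-\frac{X-X^\circ}{(X^\circ)^2}+\frac{(X-X^\circ)^2}{X(X^\circ)^2}.$$

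Let $\xi_t^j$ be the noise along the ancestral path of forward particle $j$. Let $Y$ consist of the noise of one subparticle and the selected noise at later times. Under $P_0$, $Y$ has the law of the noise of a single backward proposal path.

**Lemma 1.** *Suppose that $\phi(\xi,Y)$ has all moments when $\xi$ is the noise of an independent forward path of length $t$, drawn without resampling. Then $\phi(\xi_t^j,Y)$ has bounded moments, and*
$$\hat\eta_t\phi:=\sum_j\bar w_t^j\phi(\xi_t^j,Y)\quad\text{settles at}\quad\eta_t\phi:=\frac{\mathbb E_\xi[\phi\prod_{s\le t}w_s]}{\mathbb E_\xi[\prod_{s\le t}w_s]}.$$

*Proof.* We use induction on $t$, starting from $\hat\eta_0\phi=\eta_0\phi=\phi(Y)$. Put $m_t\phi=K^{-1}\sum_j\phi(\xi_t^j,Y)$, and let $\phi^*$ be $\phi$ with its last forward noise variable integrated out.

Given $\mathcal B$ and the forward pass to time $t-1$, the summands of $m_t\phi$ are i.i.d. with mean $\hat\eta_{t-1}\phi^*$. Their unconditional $p$-th absolute moment is $\mathbb E_0\hat\eta_{t-1}(|\phi|^p)^*$, which is bounded by induction. By (MZ), $m_t\phi-\hat\eta_{t-1}\phi^*$ is $\mathcal O(K^{-1/2})$ in $L^p$, and it has mean zero given $\mathcal B$. Thus $m_t\phi$ settles at $\eta_{t-1}\phi^*$.

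Finally, $\hat\eta_t\phi=m_t(w_t\phi)/m_t(w_t)$. The denominator settles at a positive constant, and $1/m_t(w_t)\le m_t(1/w_t)$. The product and reciprocal rules complete the induction. ∎

We have $r_1^m=1$. For $t\ge2$, abbreviate $\hat\eta=\hat\eta_{t-1}$ and $w=w_{t-1}$. Then
$$r_t^m=\hat\eta F_t,\qquad1/r_t^m\le\hat\eta(1/F_t),$$
$$\partial r_t^m=\hat\eta(\partial F_t+F_t\,\partial\log w)-(\hat\eta F_t)(\hat\eta\,\partial\log w).$$
Since $\eta_{t-1}F_t=1$, the variable $r_t^m$ settles at $1$, and $\partial\log r_t^m$ settles at some $\lambda_t^m$. The limit $\lambda_t^m$ is a function of the subparticle's $Y$.

Also $1/\langle v_tr_t\rangle\le\langle1/(v_tr_t)\rangle$, and likewise for $\langle v_t\rangle$. Hence $U$, $1/U$, $\partial U$ and $dQ/dP_0$ have bounded moments. By Hölder's inequality, moment estimates for one trajectory transfer from $P_0$ to both $Q$ and $P$.

## Appendix B. Proofs of Theorems 1 and 2

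**Proof of Theorem 1.** Changing measure and using Eq. (1),
$$B=\mathbb E_P[\partial\log U\mid\mathcal F]=\mathbb E_0\Big[\partial\prod_tv_t^{b_t}\Big]-\sum_t\mathbb E_P\big[\nu_t[\partial\log\omega_t]\,\big|\,\mathcal F\big].$$
The first term is the derivative of the constant $1$. Moreover,
$$\partial\log\omega_t^m=\partial\log(v_t^mr_t^m)-\omega_t[\partial\log(v_tr_t)],$$
which gives Eq. (3).

For a forward parameter, neither $\nu_t$ nor the law of $\mathcal B$ under $P$ depends on the parameter. The remaining term above is therefore $\partial\mathcal D$. Differentiation under the expectation is valid because
$$|\partial\log r_t^m|\le\max_j|\partial\log F_t(\xi_{t-1}^j,Y)|+2\max_j|\partial\log w_{t-1}^j|,$$
and the local supremum of the right side is integrable by regularity and Lemma 1. ∎

**Proof of Theorem 2.** Put $a_t=\partial\log(v_tr_t)$. The two terms of
$$(\omega_t-\nu_t)[a_t]=\frac{\langle v_tr_ta_t\rangle}{\langle v_tr_t\rangle}-\frac{\langle v_ta_t\rangle}{\langle v_t\rangle}$$
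settle at the same limit, so their difference settles at zero. Since $dP/dP_0$ is $\mathcal B$-measurable, Eq. (3) gives
$$\mathbb EB=\mathcal O(1/K),\qquad\|B\|_p=\mathcal O(K^{-1/2}).$$

Next, $U$ settles at $U^\circ=\prod_t\langle v_t\rangle$, and $\|U^\circ-1\|_p=\mathcal O(M^{-1/2})$ by (MZ). Thus $\|U-1\|_p=\mathcal O(\delta)$, where $\delta=M^{-1/2}+K^{-1/2}$.

Let $\hat U=K^{-1}\sum_kU_k$. The trajectories are i.i.d. given $\mathcal F$, so (MZ) and Jensen's inequality give
$$\|\hat U-1\|_p=\mathcal O(\delta K^{-1/2}),\qquad\|\partial\hat U\|_p=\mathcal O(K^{-1/2}),\qquad\|1/\hat U\|_p=\mathcal O(1).$$
Consequently, in the identity
$$\Delta=\nabla\log Z+\partial\hat U-\frac{(\hat U-1)\,\partial\hat U}{\hat U},\tag{4}$$
the last term is $\mathcal O(\delta/K)$ in $L^2$. As $\mathbb E\,\partial\hat U=\mathbb EB$, this proves (a) and (b).

For (c), fix $M$. The variable $\partial\log U$ settles at $\Sigma=\sum_t\Sigma_t$, where
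$$\Sigma_t=\frac{\langle\partial v_t\rangle}{\langle v_t\rangle}+\nu_t[\lambda_t]-\lambda_t^{b_t}.$$
Hence $\mathbb E(\partial U)^2=\mathbb E_P[U(\partial\log U)^2]\to\mathbb E_P[U^\circ\Sigma^2]$.

This limit is positive. Under $P$, the term $\Sigma_t$ depends only on steps $t,\dots,T$ and has mean zero given steps $t+1,\dots,T$. The terms are therefore orthogonal. If $\Sigma=0$ almost surely, then every $\Sigma_t=0$, and averaging over $b_t$ gives $\langle\partial v_t\rangle=0$. But $P$ and $P_0$ are equivalent, and $\mathbb E_0\langle\partial v_t\rangle^2=\mathbb E_0(\partial v_t^1)^2/M$ is positive for some $t$.

For large $K$ we obtain
$$\operatorname{Var}(\partial\hat U)\ge K^{-1}\big(\mathbb E(\partial U)^2-\mathbb EB^2\big)\ge c/K$$
with $c>0$. By Eq. (4), the standard deviation of $\Delta$ is at least of order $K^{-1/2}$. Since $\nabla\log Z=0$, part (a) completes the proof. ∎

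## Appendix C. Proof of Theorem 3

**1. Independent Blocks.** Center $u_t$ at $x_t/2$ and, for $t\ge2$, center $y_t$ at $\rho x_{t-1}/2$. The forward coordinates $u_t^j$ are then i.i.d. standard normal and independent of all the $\epsilon_s^i$. For $t\ge2$, the coordinate $y$ is standard normal under $\pi_t(\cdot\mid z')$, whatever $z'$ is. We have $v_t\equiv1$, and the value of $r_t$ at a subparticle with coordinate $y$ is
$$\sum_j\bar w_{t-1}^jF(u_{t-1}^j,y),\qquad F(u,y)=\frac1{\sqrt{1-\rho^2}}\exp\frac{2\rho uy-\rho^2(u^2+y^2)}{2(1-\rho^2)}.$$
Thus
$$U_k=\prod_{t=2}^TV_{k,t},\qquad V_{k,t}=\frac{\langle r_t^k\rangle}{r_t^{k,b_t^k}}.$$
Let *block $t$* consist of the forward variables $(\epsilon_{t-1}^j,u_{t-1}^j)_j$, the $y$-coordinates of all subparticles at time $t$, and the backward indices at time $t$. The $T-1$ blocks are i.i.d.

Up to a term that does not depend on $y$, $\partial\log r_t$ is minus a weighted average of the $\epsilon_{t-1}^j$. Therefore
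$$|\partial\log V_{k,t}|\le\max_j\epsilon_{t-1}^j-\min_j\epsilon_{t-1}^j.\tag{5}$$
This bound justifies differentiation in $\mu$ under the expectations below. It also makes $\mathbb E\Delta$ continuous in $\mu$.

Fix a block and drop its time index. Condition on its $\epsilon^j$ and on all other blocks. This fixes its forward weight vector $w=\bar w_{t-1}$ and the positive probability vector
$$c_k\propto\prod_{s\ne t}V_{k,s}.$$
Put $\gamma=\sum_kc_k^2\in[1/K,1)$. Up to a constant, $\log\hat Z_{SVO}=\log W$, where $W=\sum_kc_kV_k$.

Let $\sigma_k$ be the derivative of $\log V_k$ when $w$ moves in a direction $d$ with the indices fixed. The index $b^k$ has probability $1/(MV_k)$. Its score is therefore $-\sigma_k$, and $\sigma_k$ has mean zero over $b^k$. The mean biased derivative of $\log W$, and minus the full derivative of $\mathbb E\log W$, are the linear forms
$$\Gamma(d)=\mathbb E\sum_k\sigma_k\frac{c_kV_k}W,\qquad H(d)=\mathbb E\sum_k\sigma_k\Big(\log W-\frac{c_kV_k}W\Big).$$

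**2. Moments.** In this appendix, $X=\mathcal O(\rho^a)$ means that for every $p$ there are $C_p,\rho_p>0$, depending only on $p$, such that $\|X\|_p\le C_p\rho^a$ whenever $\rho\le\rho_p$. Such estimates multiply, by Hölder's inequality. Only finitely many $p$ are needed, which fixes an absolute $\rho_0$.

Let $u,y$ be independent standard normals and put $R=1+u^2+y^2$. For $\rho\le1/2$,
$$|\log F|\le C\rho R,\qquad|\log F-\rho uy|\le C\rho^2R.$$
Hence $F=1+\rho uy+\mathcal O(\rho^2)$ and $1/F=\mathcal O(1)$.

First let the indices be uniform, as under $P_0$. By the inequalities of Minkowski and Jensen, $r$, $\langle r\rangle$, $V_k$ and their reciprocals are all $1+\mathcal O(\rho)$. For the $u^j$ together with trajectory $k$, the actual law has density $1/V_k$ relative to $P_0$. Every estimate involving a single trajectory therefore also holds under the actual law.

Take $d=e_i-e_j$, and put $D^m=F(u^i,y^m)-F(u^j,y^m)$ for the subparticles of trajectory $k$. With a dot denoting a further derivative along $d$,
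$$\sigma_k=\frac{\langle D\rangle}{\langle r\rangle}-\frac{D^b}{r^b}=\rho(u^i-u^j)(\langle y\rangle-y^b)+\mathcal O(\rho^2),$$
$$\dot\sigma_k=\Big(\frac{D^b}{r^b}\Big)^2-\Big(\frac{\langle D\rangle}{\langle r\rangle}\Big)^2=\mathcal O(\rho^2).$$
Since $\mathbb E_0(\langle y\rangle-y^b)^2=1-1/M$,
$$\mathbb E\sigma_k^2=\mathbb E_0[\sigma_k^2/V_k]=2\alpha+\mathcal O(\rho^3).\tag{6}$$

**3. Pairwise Transfers.**

**Lemma 2.** *Uniformly in $K,M\ge2$, $w$, $c$ and $i\ne j$,*
$$\Gamma(e_i-e_j)=(1+\mathcal O(\rho))\,\alpha(1-\gamma)(w_i-w_j),$$
$$H(e_i-e_j)=(1+\mathcal O(\rho))\,\alpha\gamma\,(w_i-w_j).$$

*Proof.* Let $\Psi$ be a smooth function that may depend on everything except $b^k$. Since $\sigma_k$ is centered over $b^k$ and $(x\Psi'-\Psi)'=x\Psi''$,
$$\mathbb E\big[\sigma_k\big(V_k\Psi'(V_k)-\Psi(V_k)\big)\big]=\mathbb E\Big[\sigma_k\int_1^{V_k}x\Psi''(x)\,dx\Big].\tag{7}$$
The left side is the contribution of trajectory $k$, including its score, to the derivative of $\mathbb E\Psi(V_k)$.

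Define the convex combination
$$S_k=\sum_{l\ne k}c_{kl}V_l,\qquad c_{kl}=\frac{c_l}{1-c_k}.$$
Then $S_k=1+\mathcal O(\rho)$, $1/S_k=\mathcal O(1)$ and $W=c_kV_k+(1-c_k)S_k$.

In $\Gamma$, subtract from $c_kV_k/W$ its value at $V_k=1$; this does not change the mean. In $H$, apply Eq. (7) with $\Psi(x)=-\log(c_kx+(1-c_k)S_k)$. Both forms become $\sum_ka_kJ_k$, where
$$J_k=\mathbb E[\sigma_k\Theta(V_k,S_k)],\qquad\Theta(V,S)=\int_1^V\theta(x,S)\,dx,$$
with the following coefficients and integrands:

| Form | $a_k$ | $\theta(x,S)$ | $\sum_ka_k$ |
|---|---|---|---|
| $\Gamma$ | $c_k(1-c_k)$ | $S/(c_kx+(1-c_k)S)^2$ | $1-\gamma$ |
| $H$ | $c_k^2$ | $x/(c_kx+(1-c_k)S)^2$ | $\gamma$ |

In both cases $\theta(1,1)=1$. On $[1/\Lambda,\Lambda]^2$, the function $\theta$ and its partial derivatives up to order two are bounded by $C\Lambda^5$, uniformly in $c_k$. It follows that
$$\theta(V_k,S_k)=1+\mathcal O(\rho),\qquad\Theta(V_k,S_k)=\mathcal O(\rho).$$

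Let $w^0$ be $w$ with coordinates $i$ and $j$ replaced by their average. Consider $J_k(s)$ at the weights $w^0+s(e_i-e_j)$, for $s$ between $0$ and $(w_i-w_j)/2$. These weights stay in the simplex. At $s=0$, exchanging $u^i$ and $u^j$ preserves $r$ and negates $\sigma_k$. Hence $J_k(0)=0$.

We now differentiate in $s$. This is legitimate for small $\rho$, because for fixed $K,M$ the integrand and its derivative are dominated by a constant times an absolute power of the largest of finitely many values of $F^{\pm1}$. By Eq. (6), trajectory $k$ contributes
$$\mathbb E\big[\sigma_k^2V_k\theta(V_k,S_k)\big]+\mathbb E\big[(\dot\sigma_k-\sigma_k^2)\Theta(V_k,S_k)\big]=2\alpha+\mathcal O(\rho^3).$$
By Eq. (7), each trajectory $l\ne k$ contributes
$$c_{kl}^2\,\mathbb E\Big[\sigma_k\sigma_l\int_1^{V_l}x\,\Theta_{SS}\big(V_k,\;S_k+c_{kl}(x-V_l)\big)\,dx\Big],\tag{8}$$
where $\Theta_{SS}$ is the second partial derivative in $S$.

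To bound this, put $\ell(x)=\max(x,1/x)$ and $\Lambda=\ell(V_k)\ell(S_k)\ell(V_l)=\mathcal O(1)$. For $x$ between $1$ and $V_l$, the second argument of $\Theta_{SS}$ is within a factor $\ell(V_l)$ of $S_k$. The integral is thus at most $C\Lambda^6|V_k-1||V_l-1|$ in absolute value. Expression (8) is therefore $c_{kl}^2\,\mathcal O(\rho^4)$.

Since $\sum_lc_{kl}^2\le1$ and $\alpha\ge\rho^2/2$, we obtain $J_k'(s)=2\alpha(1+\mathcal O(\rho))$ uniformly. Integrating to $s=(w_i-w_j)/2$ and summing against the positive $a_k$ proves the lemma. ∎

**4. Proof of (a).** Because $w_i\propto e^{-\mu\epsilon^i}$,
$$\partial w=\sum_{i<j}w_iw_j(\epsilon^j-\epsilon^i)(e_i-e_j).$$
Taking the inner product with $w$ gives
$$\tfrac12\,\partial|w|^2=\sum_{i<j}w_iw_j(\epsilon^j-\epsilon^i)(w_i-w_j).\tag{9}$$
Almost surely, every summand in Eq. (9) has the sign of $\mu$. This proves that $\mu\kappa'(\mu)>0$ for $\mu\ne0$. It also lets the relative errors of Lemma 2 pass through the sum:
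$$\Gamma(\partial w)=(1+\mathcal O(\rho))\tfrac\alpha2(1-\gamma)\,\partial|w|^2,\qquad H(\partial w)=(1+\mathcal O(\rho))\tfrac\alpha2\gamma\,\partial|w|^2.$$
These errors are bounded by $C\rho$ for every $w$ and $c$.

By the product rule over the blocks,
$$\mathbb E\Delta=(T-1)\,\mathbb E\,\Gamma(\partial w),\qquad\nabla\mathcal L_{SVO}=-(T-1)\,\mathbb E\,H(\partial w).$$
The variable $\gamma$ is independent of the block's $\epsilon^j$. Part (a) follows with $N=1/\mathbb E\gamma$. When $T=2$ there are no other blocks, so $c_k=1/K$ and $N=K$.

**5. Proof of (b).** Consider one factor $V$, conditionally on $w$, under $P_0$. Put $\chi=\sum_jw_ju^j\sim\mathcal N(0,|w|^2)$. Given $y$, the variables $F(u^j,y)-1-\rho u^jy$ are independent and centered. By (MZ), $r=1+\rho\chi y+|w|\,\mathcal O(\rho^2)$. Hence
$$V^{-1}-1=\rho\chi\,(y^b-\langle y\rangle)+|w|\,\mathcal O(\rho^2),$$
$$V^{-1/2}-1=\tfrac12(V^{-1}-1)(1+\mathcal O(\rho)).$$
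The actual law has density $V^{-1}$ relative to $P_0$. Averaging over $w$, we obtain
$$\mathbb EV^{-1}-1=\mathbb E_0(V^{-1}-1)^2=(1+\mathcal O(\rho))\,\alpha\kappa,$$
$$1-\mathbb EV^{1/2}=\tfrac12\mathbb E_0(V^{-1/2}-1)^2=(1+\mathcal O(\rho))\,\alpha\kappa/8.$$

The gap is $-\mathbb E\log\hat U$. By concavity of the logarithm, it is at most
$$(T-1)\,\mathbb E\log V^{-1}\le(T-1)(\mathbb EV^{-1}-1).$$
For the lower bound, use $\hat U\le K^{-1}(\sum_kU_k^{1/2})^2$. Jensen's inequality and independence of the blocks give
$$\mathbb E\log\hat U\le\log K+2(T-1)\log\mathbb EV^{1/2}\le\log K-(1+\mathcal O(\rho))\,\tfrac14\alpha(T-1)\kappa.$$
Decreasing $\rho_0$ if necessary yields the constants in (b). ∎

## Appendix D. Proofs of the Corollaries

**Proof of Corollary 1.** Take $\mu_0>0$; the other case is symmetric. The function $h(\mu)=\mathbb E\Delta$ is continuous, and it is positive for $\mu>0$. By Eq. (5) and the standard bound on Gaussian maxima, $\mathbb E\Delta^2\le C'T^2\log K$ for every $\mu$. Write
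$$\mu_n=\mu_0+\sum_{i<n}\tau_ih(\mu_i)+\mathcal M_n.$$
The martingale $\mathcal M_n$ is bounded in $L^2$, so it converges almost surely. By Doob's inequality, $\sup_n|\mathcal M_n|<\mu_0/2$ with the stated probability.

On that event, induction gives $\mu_n>\mu_0/2$ for all $n$. The drift sum is then increasing, so $\mu_n$ has a limit in $[\mu_0/2,\infty]$. A finite limit would keep $h(\mu_n)$ bounded away from zero, and $\sum\tau_n=\infty$ would make the drift diverge. Hence $\mu_n\to\infty$.

The objective is even and decreasing in $|\mu|$, so it tends to its infimum. The two gap bounds follow from Theorem 3(b), using $\rho^2/2\le\alpha\le\rho^2$, $\kappa(0)=1/K$ and $\kappa(\mu_n)\to1$. ∎

**Proof of Corollary 2.** We have $v_t\equiv1$, the weights $w_t$ are lognormal, and $\partial\log w_t=-\epsilon_t-\mu$. The variable $F_2$ does not depend on $\mu$, and $F_2^{\pm1}$ has moments of order $n_2$ for small $\rho$. The system is therefore regular.

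Take $\mu>0$. As $K\to\infty$, $Kw_i\to E_i:=e^{-\mu\epsilon^i-\mu^2/2}$ almost surely. By Eq. (9), exchangeability and Fatou's lemma,
$$\liminf_{K\to\infty}K\kappa'(\mu)\ge\mathbb E\big[E_1E_2(\epsilon^2-\epsilon^1)(E_1-E_2)\big]>0.$$
Theorem 3(a) with $T=2$ gives $\mathbb E\Delta\ge\rho^2\kappa'(\mu)/16$ for all $K,M\ge2$. Since $\nabla\log Z=0$, the claim follows. The case $\mu<0$ is symmetric. ∎
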